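# Few Cuts in the Plane: Conditional Hardness Beyond log OPT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Har-Peled and Jones gave a greedy $O(\log n)$-approximation for cutting many point sets, of total size $n$, into small parts with the fewest hyperplanes. We ask whether in the plane the ratio can be logarithmic in the optimal number $k$ of lines. Assuming that NP has no randomized quasi-polynomial time algorithms, it cannot: no polynomial time algorithm has ratio $o(\log^4 k/(\log\log k)^8)$, even for halving disjoint sets. Under the same assumption, the greedy ratio $O(\log n)$ is optimal up to a constant factor in every fixed dimension $d\ge2$.

## 1. Introduction

### 1.1. Motivation & the problem

A greedy covering algorithm loses a factor logarithmic in the size of the input. In low-dimensional geometry, one can often replace this by the logarithm of the size of the solution. The difference matters when a few cuts serve a huge amount of data.

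**Example: Separating pairs by lines.** Suppose we must separate given pairs of points in the plane, and $k$ lines suffice. This is a hitting set problem of bounded VC dimension, so reweighting finds $O(k\log k)$ lines, regardless of the number of pairs [BG95, HJ20].

**The specific problem: Cutting many sets.** Har-Peled and Jones [HJ18] introduced the following generalization.

**Problem 1.1.** We are given finite sets $P_1,\dots,P_m\subset\mathbb R^d$ of total size $n$, with positive integer capacities $\mu_1,\dots,\mu_m$. Find the fewest hyperplanes, avoiding the points, such that each cell of their arrangement holds at most $\mu_i$ points of $P_i$, for every $i$. The optimum is denoted by $k$. The case $\mu_i=|P_i|/2$ is *halving*.

They gave an $O(\log n)$-approximation for fixed $d$, and asked for better algorithms or conditional lower bounds. Our question is whether the planar problem behaves like the example: *if $k$ lines suffice, can one efficiently find $O(k\log k)$ lines that do?*

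**Why the obvious reduction fails.** If the lines must come from a given list, then the tangents to a parabola can encode any set cover instance. Each element becomes a polygon that pokes through the tangents of the sets containing it. In Problem 1.1, however, all lines are allowed, and one chord through the middle may do the work of many tangents. A reduction has to make such chords useless.

### 1.2. Background

**Algorithms.** Chekuri, Quanrud and Zhang [CQZ19] gave a bicriteria approximation with ratio $O(\log m)$. In the plane, Har-Peled and Zheng [HZ23] compute a feasible solution with $O(k^{3/2}\log^{3/2}k)$ lines. So a ratio depending only on $k$ is attainable.

**Hardness.** Covering points by lines reduces to Problem 1.1, by replacing each point with a tiny triangle. Constant-factor approximations for its dual, hitting lines by points, were recently ruled out [Rul27]. These problems have $O(\log k)$-approximations, so their hardness cannot answer our question.

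**Weak nets.** There has been recent progress on lower bounds for weak $1/r$-nets of points against convex sets. Bhore, Browne and Zheng [BBZ26] proved a bound of $\Omega(r^{3/2})$ in three dimensions. In the plane, Keller [Kel26] obtained $r\log^{2-o(1)}r$ by mapping lines of a high-dimensional grid to parabolas. He [He26] raised this to $r\log^{4-o(1)}r$. These results give integrality gaps for piercing by points, but no computational hardness.

### 1.3. Our results

Assume that NP has no bounded-error randomized quasi-polynomial time algorithms. Theorem 3.8 shows that, even for halving disjoint planar sets, no polynomial time algorithm has ratio

$$o\!\left(\frac{\log^4k}{(\log\log k)^8}\right),$$

and none has ratio $c\log n$, for some constant $c>0$. The first bound answers our question negatively. The second matches the algorithm of [HJ18].

**Sketch of the reduction.** We place many tiny parabolic gadgets in the plane, each testing one edge of a label cover instance. An intended line is tangent to many gadgets, and represents the same label at all of them. These gadgets come in $g$ very different sizes. If the line is moved so that it cuts through gadgets of one size, it misses the smaller ones and remains essentially tangent to the larger ones. Thus a line can cheat on only about a $1/g$ fraction of its gadgets, and the resulting gap is $\Omega(g)$.

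The test inside a gadget is that of Lund and Yannakakis [LY94]. Bending grid lines into parabolas is Keller's idea. Using six blocks of coordinates and four indices to reach a fourth power is He's idea. We use no statement from these two papers, and prove what we need.

Two further difficulties arise. First, each label is represented by many lines, and a solution need not use them consistently. We handle this by two rounds of random sampling. Second, in a grid construction a few vertical lines cut through all the gadgets. We avoid this with quadratic residue sets, like those used by Green and Ruzsa for the arithmetic Kakeya problem [GR19].

**Paper organization.** Section 2 collects the tools. Section 3 builds the reduction, and ends with the main theorem. Section 4 lists open problems.

## 2. Preliminaries

Let $[t]=\{1,\dots,t\}$. A line *splits* a set if the set has points strictly on both sides of it. Expectations over finite sets are uniform.

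### 2.1. Label cover

An instance consists of a simple bipartite graph $(U,V,E)$, regular on each side, and a map $\pi_e:[t]\to[t]$ for each edge $e$. A labeling $\sigma:U\cup V\to[t]$ *satisfies* the edge $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges satisfied by a labeling.

**Theorem 2.1** (PCP theorem and parallel repetition [ALM+98, Raz98]; see [Fei98] for regularity). *Given $\delta\in(0,1/2)$ and a 3SAT formula of size $s$, one can compute in time $s^{O(\log(1/\delta))}$ a label cover instance with $t\le\delta^{-O(1)}$. Its value is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.*

A family $\mathcal C$ of subsets of $[t]$ is *$g$-universal* if, for all disjoint $A,B\subseteq[t]$ of size at most $g$, some $C\in\mathcal C$ contains $B$ and is disjoint from $A$.

**Lemma 2.2.** *A family of $\lceil4^g(2g\ln(t+1)+5)\rceil$ independent uniformly random subsets of $[t]$ is $g$-universal with probability at least $0.99$.*

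*Proof.* There are at most $(t+1)^{2g}$ pairs $(A,B)$. A random subset works for a given pair with probability at least $4^{-g}$. By the union bound, the failure probability is at most $e^{-5}$. ∎

### 2.2. Point sets with poor vertical lines

**Lemma 2.3.** *Let $R=2^r\ge t$, with $r\ge2$. There is an explicit set $W\subset\mathbb Z^2$, with $R\le|W|\le t\,2^{O(r\log r)}$ and coordinates in $[0,|W|)$, such that:*

- *(A) Every vertical line contains at most $t$ points of $W$.*
- *(B) Every line contains at most $R$ points of $W$.*
- *(C) For each $i\in[t]$, at most $6|W|/R$ lines of slope $i$ meet $W$.*

*Proof.* Let $D=2^{O(r\log r)}$ be the product of the first $r$ primes larger than $r$. Set

$$W=\{(x,y)\in\mathbb Z^2 : 0\le x<D,\ \ 0\le y<tD,\ \ y\equiv x^2 \pmod D\}.$$

Then $|W|=tD$, and (A) holds.

A non-vertical line through two points of $W$ has an integer equation $\alpha x+\beta y=\gamma$ with $\gcd(\alpha,\beta)=1$. Modulo each prime $p\mid D$, the polynomial $\alpha x+\beta x^2-\gamma$ is non-constant, so it has at most two roots. The Chinese remainder theorem leaves at most $2^r$ values of $x$. This proves (B).

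The intercept $y-ix$ lies in $(-tD,tD)$. Modulo each $p\mid D$ it equals $x^2-ix$, which takes $(p+1)/2$ values. Hence the number of intercepts is at most

$$2t\prod_{p\mid D}\frac{p+1}2\le \frac{2tD}{R}\left(1+\frac1r\right)^r\le\frac{6|W|}R. \qquad∎$$

A *track* of $W$ is a line that meets $W$ and has slope in $[t]$. For a set $X$ of tracks and a point $p\in W$, let $X[p]\subseteq[t]$ be the set of slopes of the tracks of $X$ through $p$.

### 2.3. Projecting three lines

Lines are *concurrent* if they have a common point, possibly at infinity.

**Lemma 2.4.** *For three distinct non-concurrent lines in $\mathbb R^N$, some linear map to $\mathbb R^2$ takes them to three non-concurrent lines.*

*Proof.* If every two of the lines meet, possibly at infinity, then all three lie in a plane. Any linear map that is injective on this plane works.

Otherwise, say $L_1$ and $L_2$ are skew. The lines joining a finite point of $L_1$ to a finite point of $L_2$ form a two-parameter family. A point outside $L_1\cup L_2$ lies on at most one of them, and $L_3$ has at most two points in $L_1\cup L_2$. So some line of this family misses $L_3$, also at infinity. Projecting along it takes $L_1,L_2$ to distinct lines through a point, and $L_3$ to a line missing that point. A generic further projection to $\mathbb R^2$ preserves this. ∎

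## 3. Problems and reductions

### 3.1. From stabbing hulls to halving

**Problem 3.1** (Stabbing hulls). Given a family $\mathcal Q$ of finite planar sets, each with at least two points, find the fewest lines such that the convex hull of every set is met by one of them.

**Lemma 3.2.** *Given such a family $\mathcal Q$ and a finite set $\mathcal K$ of lines, all rational, one can compute in polynomial time a planar halving instance with pairwise disjoint sets, one of size $2|Q|-2$ for each $Q\in\mathcal Q$. Its optimum $k$ satisfies:*

- *(A) Some $k$ lines stab all the hulls of $\mathcal Q$.*
- *(B) If $k'$ lines of $\mathcal K$ together split all sets of $\mathcal Q$, then $k\le k'+1$.*

*Proof.* Shrink each $Q$ toward a point of $\operatorname{conv}(Q)\setminus Q$, so slightly that every line of $\mathcal K$ that splits it still does. Doing this one set at a time, only polynomially many ratios cause a collision with an earlier set. So we can make the sets disjoint.

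Fix a line with all these points on one side. Add to each set $|Q|-2$ new points on the other side. The capacity of the set is then $|Q|-1$. A feasible solution must split the shrunken copy of $Q$, which gives (A). For (B), take the $k'$ lines and the fixed line, and perturb them to avoid the points. ∎

### 3.2. Spreading label cover over tracks

Fix a 3SAT formula of sufficiently large size $s$, and set

$$b=\lceil\log^2s\rceil,\qquad g=b^4,\qquad\delta=\frac1{16g^2}.$$

Take the instance of Theorem 2.1, and set

$$\rho=\frac{|E|}{|U||V|},\qquad\eta=\frac\rho{16},\qquad S=(b^2tg^2)^{6b}.$$

Apply Lemma 2.3 three times, to get sets $W_i$ with parameters $R_i$, in the following order:

- $R_1$ is the least power of two that is at least $6st|U||V|/\eta^2$.
- $R_3$ is the least power of two that is at least $t^3S|W_1|$.
- $R_2=R_1R_3$. We also write $R=R_2$.

Let $H=\max_i|W_i|$. We have $t=b^{O(1)}$ and $\log R_1=O(\sqrt b\log b)$, so $\log|W_1|=O(b)$. Therefore

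$$\log R=O(b\log b)\qquad\text{and}\qquad\log H=O(b\log^2b).\tag{3.1}$$

Note also that $H\ge S\ge btg$, and $\rho R_i\ge\sqrt{R_i}$ for $i=1,2$.

Choose independent uniformly random maps $h:W_1\to V$ and $f:W_2\to U$. A pair $(p,q)\in W_1\times W_2$ is *live* if $f(q)h(p)\in E$.

Informally, each $q\in W_2$ owns a copy of $W_1$, whose tracks of slope $i$ stand for giving label $i$ to $f(q)$. Likewise, each $p\in W_1$ owns a copy of $W_2$. Part (C) below shows that mixing slopes does not help.

For $A,B\subseteq[t]$, let $\chi(u,v,A,B)=1$ if $uv\in E$, both $A$ and $B$ have size at most $g$, and $\pi_{uv}(A)\cap B\ne\emptyset$. Otherwise let it be $0$.

**Lemma 3.3.** *With probability $1-o(1)$, the following hold.*

- *(A) At least $\rho|W_1||W_2|/2$ pairs are live.*
- *(B) For each $q$, every line contains at most $2\rho R_1$ points $p\in W_1$ with $(p,q)$ live. For each $p$, every line contains at most $2\rho R_2$ points $q\in W_2$ with $(p,q)$ live.*
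- *(C) Suppose the formula is unsatisfiable. For every choice of sets $X_q$ of tracks of $W_1$, for $q\in W_2$, and sets $Y_p$ of tracks of $W_2$, for $p\in W_1$,*
$$\mathbb E_{p,q}\,\chi\bigl(f(q),h(p),X_q[p],Y_p[q]\bigr)\le3\eta.$$

*Proof.* Fix $u\in U$. By regularity, the events $uh(p)\in E$, for $p\in W_1$, are independent and have probability $\rho$. By Chernoff's inequality, fewer than $\rho|W_1|/2$ of them occur with probability at most $e^{-\rho R_1/8}$. More than $2\rho R_1$ of them occur on a given line with probability at most $e^{-\rho R_1/3}$. The symmetric bound holds for $v\in V$ and $W_2$. Only lines through two points of $W_i$ matter, so there are $\exp(O(\log^2R_i))$ choices of a vertex and a line. Since $\rho R_i\ge\sqrt{R_i}$, the union bound gives (A) and (B).

For (C), first consider arbitrary lists $A_u,B_v\subseteq[t]$. Choosing a random label from each nonempty list satisfies each edge with $\chi=1$ with probability at least $1/g^2$. Thus

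$$\mathbb E_{u,v}\,\chi(u,v,A_u,B_v)\le\rho\delta g^2=\eta.\tag{3.2}$$

*First round.* For a tuple $\mathbf X=(X_u)_{u\in U}$ of sets of tracks of $W_1$, define

$$\alpha_{\mathbf X}(p,v)=\max_B\ \mathbb E_u\,\chi(u,v,X_u[p],B).$$

By (3.2), $\mathbb E_v\,\alpha_{\mathbf X}(p,v)\le\eta$ for every $p$. Hoeffding's inequality gives

$$\mathbb E_p\,\alpha_{\mathbf X}(p,h(p))\le2\eta,\tag{3.3}$$

except with probability $\exp(-2\eta^2|W_1|)$. The number of tuples is at most $2^{6t|U||W_1|/R_1}\le\exp(\eta^2|W_1|)$. So with probability $1-o(1)$, inequality (3.3) holds for all $\mathbf X$. Fix such an $h$.

*Second round.* For a tuple $\mathbf Y=(Y_p)_{p\in W_1}$ of sets of tracks of $W_2$, define

$$\beta_{\mathbf Y}(q,u)=\max_X\ \mathbb E_p\,\chi(u,h(p),X[p],Y_p[q]),$$

where $X$ ranges over the sets of tracks of $W_1$. For fixed $q$, collect the maximizers for all $u$ into a tuple $\mathbf X$. Then

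$$\mathbb E_u\,\beta_{\mathbf Y}(q,u)\le\mathbb E_p\,\alpha_{\mathbf X}(p,h(p))\le2\eta.$$

The number of tuples $\mathbf Y$ is at most $2^{6t|W_1||W_2|/R_2}\le\exp(\eta^2|W_2|)$. By Hoeffding's inequality and the union bound again, with probability $1-o(1)$ every $\mathbf Y$ satisfies $\mathbb E_q\,\beta_{\mathbf Y}(q,f(q))\le3\eta$. This expectation is an upper bound on the one in (C). ∎

From now on, assume that these conclusions hold.

### 3.3. Sites: Lines in high dimension

Let $\kappa=3H$ and $\Theta=[t]\cup(\kappa+[t])$. The two halves of $\Theta$ will represent the labels of the two ends of an edge. Let

$$\Xi=\{\alpha+\kappa\beta:\ \alpha,\beta\in\mathbb Z,\ \ 0\le\alpha<btg,\ \ 0\le\beta<bg\}.$$

Since $\kappa\ge btg$, we have $|\Xi|^{6b}=S$.

A *level* is a tuple $\lambda=(i_1,i_2,i_3,i_4)\in[b]^4$, and a *pivot* is a number $j\in[g]$. There are $g$ of each. With $e_1,\dots,e_b$ the standard basis of $\mathbb R^b$, define

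$$w(\lambda,j)=(e_{i_1},\ je_{i_1},\ e_{i_2},\ e_{i_3},\ je_{i_3},\ e_{i_4})\in\mathbb R^{6b}.$$

For a planar point $p=(x,y)$, write $p(\theta)=y-\theta x$. This is the intercept of the line of slope $\theta$ through $p$.

A *site* $z$ is specified by a live pair $(p,q)$, a point $p'\in W_3$, a vector $\xi\in\Xi^{6b}$, a level $\lambda$, and a pivot $j$. Its *edge* is $f(q)h(p)$. We identify the site with the following line in $\mathbb R^N$, where $N=6b+4$:

$$z(\theta)=\bigl(\theta,\ \ p(\theta),\ \ q(\theta-\kappa),\ \ p'(\theta),\ \ \xi+\theta\,w(\lambda,j)\bigr).$$

Distinct sites give distinct lines. Let $Z$ be the set of sites, and put

$$M=|W_1||W_2||W_3|\,S,\qquad\Lambda=M/R.$$

By Lemma 3.3 (A), $|Z|\ge\rho Mg^2/2$.

**Lemma 3.4.**

- *(A) A point of $\mathbb R^N$ lies on at most $2\rho R$ sites of a given level and pivot.*
- *(B) At most $\rho R$ sites have a given direction.*
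- *(C) If two distinct sites meet, then the first coordinate $\theta$ of their common point is rational, with denominator at most $H$ and $|\theta|\le4H^2$.*

*Proof.* (A) The point determines $\theta$ and $\xi$. It confines $p$ and $p'$ to lines of slope $\theta$, and $q$ to a line of slope $\theta-\kappa$. A non-vertical line through two points of any $W_i$ has slope of absolute value less than $H$.

If $|\theta|<H$, then $|\theta-\kappa|>H$, so $q$ is determined. This leaves at most $2\rho R_1$ choices of $p$ and $R_3$ choices of $p'$. If $|\theta|\ge H$, then $p$ and $p'$ are determined, and there are at most $2\rho R_2$ choices of $q$.

(B) The direction determines $\lambda$, $j$, and the $x$-coordinates of $p,q,p'$. By Lemma 2.3 (A), this leaves at most $t^3S\le R_3\le\rho R$ sites.

(C) The two directions differ in some coordinate. That coordinate gives an equation $\alpha\theta=\beta$, with integers $0<|\alpha|\le H$ and $|\beta|\le4H^2$. ∎

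### 3.4. Down to the plane

Write the last $6b$ coordinates of $a\in\mathbb R^N$ as six blocks $\zeta^1,\dots,\zeta^6\in\mathbb R^b$. Let $\tau=H^8$, and write $\langle\zeta\rangle_c=\sum_{i=1}^b\tau^{ci}\zeta_i$. Define two linear forms and two quadratic forms:

$$\varphi_0(a)=\langle\zeta^1\rangle_1,\qquad \psi_0(a)=-\langle\zeta^2\rangle_1-\langle\zeta^3\rangle_{-b},$$

$$\Phi(a)=\langle\zeta^4\rangle_{-b^2}\langle\zeta^6\rangle_{-b^3},\qquad\Psi(a)=-\langle\zeta^5\rangle_{-b^2}\langle\zeta^6\rangle_{-b^3}.$$

For the direction $d_z=z(1)-z(0)$ of a site with level $(i_1,i_2,i_3,i_4)$ and pivot $j$, we get

$$-\frac{\psi_0(d_z)}{\varphi_0(d_z)}=j+\tau^{-i_1-bi_2},\qquad\Phi(d_z)\,x+\Psi(d_z)=\tau^{-b^2i_3-b^3i_4}(x-j).\tag{3.4}$$

Let $\nu(\lambda)=i_1+bi_2+b^2i_3+b^3i_4$. This map is injective on levels.

**Anchors.** We obtain linear forms $\varphi,\psi$ by slightly perturbing all $2N$ coefficients of $\varphi_0,\psi_0$. The planar lines $y=\varphi(a)x+\psi(a)$, for $a\in z$, all pass through one point, the *anchor* of $z$. Its homogeneous coordinates are

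$$\bigl(-\psi(d_z)\ :\ \psi(z(0))\varphi(d_z)-\varphi(z(0))\psi(d_z)\ :\ \varphi(d_z)\bigr).$$

Up to order and sign, these are also the coefficients of the image of the line $z$ under the map $(\varphi,\psi)$. By Lemma 2.4, for three non-concurrent sites the determinant of these vectors is a nonzero polynomial of degree four in the coefficients of $\varphi,\psi$.

Choose each perturbation independently and uniformly from $\varepsilon_0\cdot[400|Z|^3]$, for a small $\varepsilon_0>0$. By the Schwartz–Zippel lemma, with probability at least $0.99$, *three sites have collinear anchors only if they are concurrent*. Assume that this holds.

**Gadgets.** For a much smaller $\varepsilon>0$, associate with each $a\in\mathbb R^N$ the planar line

$$\ell_a:\qquad y=\bigl(\varphi(a)+\varepsilon\Phi(a)\bigr)\,x+\psi(a)+\varepsilon\Psi(a).$$

Fix a site $z$, and write $\ell_{z(\theta)}$ as $y=F(\theta)x+G(\theta)$. Both $F$ and $G$ are quadratic polynomials. For $i\in\Theta\cup\{0\}$, let $x_i=-G'(i)/F'(i)$ and $y_i=F(i)x_i+G(i)$. The polynomial $F(\theta)x_i+G(\theta)$ has its critical point at $\theta=i$, so

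$$F(\theta)x_i+G(\theta)=y_i+\omega_i(\theta-i)^2,\qquad\text{where }\ \omega_i=\varepsilon\bigl(\Phi(d_z)x_i+\Psi(d_z)\bigr).$$

The *gadget* of $z$ consists of the points

$$o_z=(x_0,\ y_0-\omega_0)\qquad\text{and}\qquad\gamma_z(i)=\Bigl(x_i,\ y_i+\frac{\omega_i}{2H^2}\Bigr),\quad i\in\Theta.$$

As $\varepsilon\to0$, all these points tend to the anchor. Using (3.4), choose $\varepsilon_0$, and then $\varepsilon$, so small that:

- **(G1)** For every site and every $i$, the difference $x_i-j$ is within a factor of two of $\tau^{-i_1-bi_2}$. Hence $|x_i-j|\le1/4$, and $\omega_i$ is within a factor of two of $\varepsilon\tau^{-\nu(\lambda)}$.
- **(G2)** If a line meets the convex hulls of three gadgets, then their anchors are collinear, and so their sites are concurrent.

By (3.1), the data have $b^{O(1)}$ bits. The gadget coordinates are rational functions of bounded degree in $\varepsilon_0$ and $\varepsilon$. So both parameters can be taken of the form $2^{-b^{O(1)}}$, and all coordinates have $b^{O(1)}$ bits.

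**Lemma 3.5.** *Let $z$ be a site of level $\lambda$, and let $\theta$ be rational, with denominator at most $H$ and $|\theta|\le4H^2$. The line $\ell_{z(\theta)}$ passes above $o_z$, and it passes below $\gamma_z(i)$ if and only if $\theta=i$. Its vertical distance from each point of the gadget lies in*

$$\varepsilon\tau^{-\nu(\lambda)}\cdot\bigl[\,1/(4H^2),\ 128H^4\,\bigr].$$

*Proof.* The signed height of the line above $o_z$ is $\omega_0(\theta^2+1)$. Its signed height above $\gamma_z(i)$ is $\omega_i\bigl((\theta-i)^2-1/(2H^2)\bigr)$. Either $\theta=i$, or $1/H\le|\theta-i|\le8H^2$. Now apply (G1). ∎

The next lemma says that an arbitrary line is no more useful than a single intended line, except at a few sites.

**Lemma 3.6.** *For every planar line $\ell$, there are a point $a(\ell)\in\mathbb R^N$ and a set of at most $4g\rho R$ exceptional sites with the following property. If $z$ is not exceptional, $I\subseteq\Theta$, and $\ell$ meets the convex hull of $\{o_z\}\cup\{\gamma_z(i):i\in I\}$, then $a(\ell)=z(i)$ for some $i\in I$.*

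*Proof.* Let $Z_\ell$ be the set of sites for which $\ell$ meets the hull of the gadget. If $|Z_\ell|\le2$, or if these sites are all parallel, declare all of them exceptional and choose $a(\ell)$ arbitrarily. Lemma 3.4 (B) gives the bound.

Otherwise, by (G2), all sites of $Z_\ell$ pass through one finite point $a$. Set $a(\ell)=a$. By Lemma 3.4 (C), Lemma 3.5 applies to $\ell_a$ at every site of $Z_\ell$. We will declare exceptional the sites of $Z_\ell$ with one particular pivot, and those with one particular level. By Lemma 3.4 (A), these number at most $2g\cdot2\rho R$.

If $\ell$ is vertical, then all sites of $Z_\ell$ have the same pivot by (G1), and we are done. If $\ell=\ell_a$, the claim follows from Lemma 3.5. In the remaining case, let $\Delta(x)$ be the height of $\ell$ minus the height of $\ell_a$ at abscissa $x$. This is a nonzero affine function. Let $\Delta_0$ be the maximum of $|\Delta|$ on $[0,g+1]$.

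At most one pivot is at distance less than $1/2$ from a root of $\Delta$. This is the exceptional pivot. For any other pivot $j$, the interval $[j-\frac14,j+\frac14]$ is at distance at least $1/4$ from any root. On this interval, $\Delta$ therefore has constant sign, and

$$\frac{\Delta_0}{9g}\le\frac{\Delta_0}{1+4(g+1)}\le|\Delta(x)|\le\Delta_0.$$

Consider a site $z\in Z_\ell$ with such a pivot and with level $\lambda$, and let $\omega=\varepsilon\tau^{-\nu(\lambda)}$. There are three cases.

1. Suppose $\Delta_0/(9g)>128H^4\omega$. By Lemma 3.5, the whole gadget lies strictly on one side of $\ell$. This contradicts $z\in Z_\ell$.

2. Suppose $\Delta_0<\omega/(4H^2)$. Then each gadget point lies strictly on the same side of $\ell$ as of $\ell_a$. If $\ell$ meets the hull in the statement, then $\ell_a$ passes below some $\gamma_z(i)$ with $i\in I$. Lemma 3.5 gives $a=z(i)$.

3. Otherwise, $\Delta_0/(1152gH^4)\le\omega\le4H^2\Delta_0$. The endpoints of this range have ratio $4608gH^6<\tau$. Since $\nu$ is injective, at most one level falls in the range. This is the exceptional level. ∎

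### 3.5. Few cuts are hard to find

Choose a family $\mathcal C$ as in Lemma 2.2, and assume that it is $g$-universal. For each site $z$, with edge $e$, and each $C\in\mathcal C$, let

$$Q_{z,C}=\{o_z\}\ \cup\ \{\gamma_z(i):i\in[t],\ \pi_e(i)\in C\}\ \cup\ \{\gamma_z(\kappa+i):i\in[t]\setminus C\}.$$

For every $i\in[t]$, this set contains $\gamma_z(i)$ or $\gamma_z(\kappa+\pi_e(i))$. In particular, it has at least two points. Let $\mathcal Q$ be the family of all these sets, and let $\mathcal K=\{\ell_{z(i)}:z\in Z,\ i\in\Theta\}$.

All our assumptions on the random choices hold together with probability at least $0.9$.

**Lemma 3.7.** *Under these assumptions:*

- *(A) If the formula is satisfiable, then $O(\Lambda)$ lines of $\mathcal K$ together split all sets of $\mathcal Q$.*
- *(B) Otherwise, stabbing all the hulls of $\mathcal Q$ requires more than $g\Lambda/64$ lines.*

*Proof.* (A) Let $\sigma$ be a labeling that satisfies every edge. For each site $z$, with edge $uv$, take the two lines $\ell_a$ with $a=z(\sigma(u))$ and $a=z(\kappa+\sigma(v))$. By Lemma 3.5, each $Q_{z,C}$ is split by one of them. It remains to count the distinct points $a$.

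Each of the last $6b$ coordinates of such a point has the form $\alpha+\kappa\beta$, with integers $0\le\alpha<(b+1)tg$ and $0\le\beta<(b+1)g$. Together, these coordinates have at most $(1+1/b)^{12b}S\le e^{12}S$ values.

For $a=z(\sigma(u))$, the point $q$ determines $u=f(q)$, and hence the first and third coordinates. By Lemma 2.3 (C), the first four coordinates have at most

$$|W_2|\cdot\frac{6|W_1|}{R_1}\cdot\frac{6|W_3|}{R_3}$$

values. For $a=z(\kappa+\sigma(v))$, the points $p,p'$ determine the first, second and fourth coordinates. So the first four coordinates have at most $|W_1||W_3|\cdot6|W_2|/R_2$ values. Since $R_1R_3=R_2=R$, the total is at most $42e^{12}\Lambda$.

(B) Suppose that a set $\mathcal L$ of at most $g\Lambda/64$ lines stabs all the hulls. Let $\mathcal A=\{a(\ell):\ell\in\mathcal L\}$. Call a site *good* if it is exceptional for no line of $\mathcal L$, and contains at most $g$ points of $\mathcal A$.

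By Lemma 3.6, at most $4g\rho R|\mathcal L|\le\rho Mg^2/16$ sites are exceptional for some line. By Lemma 3.4 (A), each point of $\mathcal A$ lies on at most $2\rho Rg^2$ sites. So at most $2\rho Rg|\mathcal A|\le\rho Mg^2/32$ sites contain more than $g$ points of $\mathcal A$. The number of good sites is therefore at least

$$\Bigl(\frac12-\frac1{16}-\frac1{32}\Bigr)\rho Mg^2=\frac{13}{32}\,\rho Mg^2.\tag{3.5}$$

For a site $z$, define

$$A_z=\{i\in[t]:z(i)\in\mathcal A\},\qquad B_z=\{i\in[t]:z(\kappa+i)\in\mathcal A\}.$$

We claim that $\chi(u,v,A_z,B_z)=1$ for every good site $z$ with edge $uv$. Both lists have size at most $g$. If $\pi_{uv}(A_z)$ and $B_z$ were disjoint, some $C\in\mathcal C$ would contain $B_z$ and avoid $\pi_{uv}(A_z)$. Then $Q_{z,C}$ would contain no point $\gamma_z(i)$ with $z(i)\in\mathcal A$. By Lemma 3.6, no line of $\mathcal L$ would meet its hull. This proves the claim.

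Now fix $(p',\xi,\lambda,j)$, and let $w=w(\lambda,j)$. Denote a track by its slope and intercept $(i,c)$. Define sets of tracks of $W_1$ and $W_2$, respectively, by

$$X_q=\bigl\{(i,c):\ \bigl(i,\ c,\ q(i-\kappa),\ p'(i),\ \xi+iw\bigr)\in\mathcal A\bigr\},$$

$$Y_p=\bigl\{(i,c):\ \bigl(\kappa+i,\ p(\kappa+i),\ c,\ p'(\kappa+i),\ \xi+(\kappa+i)w\bigr)\in\mathcal A\bigr\}.$$

The site $z$ with these data and the live pair $(p,q)$ has $A_z=X_q[p]$ and $B_z=Y_p[q]$. By the claim and Lemma 3.3 (C), at most $3\eta|W_1||W_2|$ such sites are good. Summing over $(p',\xi,\lambda,j)$, there are at most $3\eta Mg^2=\frac{3}{16}\rho Mg^2$ good sites. This contradicts (3.5). ∎

**Theorem 3.8.** *Assume that NP has no bounded-error randomized quasi-polynomial time algorithms. There is a constant $c>0$ such that, for every fixed $d\ge2$, no deterministic or bounded-error randomized polynomial time algorithm for Problem 1.1 has approximation ratio*

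- *(A) $c\log n$, or*
- *(B) $o\bigl(\log^4k/(\log\log k)^8\bigr)$, as a function of the optimum $k$.*

*This holds even for halving pairwise disjoint sets, each of size $(\log n)^{O(1)}$, that lie in a common two-dimensional plane.*

*Proof.* Apply Lemma 3.2 to $\mathcal Q$ and $\mathcal K$. For $d>2$, place the resulting instance in a plane of $\mathbb R^d$. A hyperplane that avoids the points meets this plane in a line or not at all, and every line of the plane arises in this way. So the optimum does not change.

By (3.1), $|Z|$ and $\Lambda$ are at most $2^{O(b\log^2b)}$. Also, $|\mathcal C|=2^{\Theta(g)}$, counting repetitions, and each set has at most $4t=g^{O(1)}$ points. Hence $\log n=\Theta(g)$, and the construction takes time $2^{O(g)}=2^{O(\log^8s)}$.

By Lemma 3.7, with probability at least $0.9$, we have $k=O(\Lambda)$ if the formula is satisfiable, and $k>g\Lambda/64$ if it is not.

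Consider the satisfiable case. The ratio in (A) is $O(cg)$. Since $k\le2^{O(b\log^2b)}$, the ratio in (B) is

$$o\!\left(\frac{(b\log^2b)^4}{\log^8b}\right)=o(g).$$

Thus, for small enough $c$ and large enough $s$, either algorithm returns a feasible solution with at most $g\Lambda/64$ hyperplanes. In the unsatisfiable case, no such solution exists. Running the algorithm and checking its output therefore decides 3SAT, with bounded error, in time $2^{O(\log^8s)}$. This contradicts the assumption. ∎

## 4. Open problems

In the plane, our conditional lower bound of $\log^{4-o(1)}k$ is far from the ratio $O(\sqrt k\log^{3/2}k)$ of [HZ23]. Is some polylogarithmic ratio in $k$ attainable? Our reduction is randomized and takes quasi-polynomial time, and it would be interesting to obtain Theorem 3.8 from $\mathrm P\ne\mathrm{NP}$ alone. Finally, the reduction needs many point sets, and says nothing about the case $m=1$.
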